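# Evenly Spread Noise in Distributed Optimization with Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether local updates can beat both accelerated minibatch SGD and single-worker SGD when the gradient noise is light-tailed and spread evenly over all directions. For smooth convex objectives, we show that no finite number of Gaussian-like moments is enough: the better of the two baselines remains minimax optimal up to a universal constant. Sub-Gaussian tails are enough, even if the noise law depends arbitrarily on the query point. Workers that *add* Gaussian noise to their gradients then reduce the single-worker noise term from $\sigma D/(K^{1/2}R^{1/2})$ to $\sigma D/(K^{1/2}R^{3/4})$, where $K$ counts local steps and $R$ counts rounds. The exponent of $R$ cannot exceed $5/6$, and $5/6$ is exact when noise dominates each worker's gradients.

## 1 Introduction

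Communication often limits distributed training, and local updates are a standard way to reduce it. We consider
$$\min_{x\in\mathbb R^d} f(x)$$
with $M$ workers. Each computes $K$ stochastic gradients of $f$ in each of $R$ communication rounds.

Suppose $f$ is convex and $L$-smooth, the initial distance to a minimizer is $D$, and the noise level is $\sigma$. Cheng and Glasgow (2025) show that *Local* SGD with momentum has error
$$\tilde{\mathcal O}\Big(\frac{LD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}+\frac{L^{1/3}\sigma^{2/3}D^{4/3}}{K^{1/3}R^{2/3}}\Big)$$
plus a clipping bias. They prove an analogous bound for *Local* Adam on weakly convex objectives. Both methods can outperform their minibatch versions.

A second baseline is to use only one worker. Under bounded variance, no algorithm beats the better of the two accelerated baselines by more than a factor $\log^2M$ (Woodworth et al., 2021).

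Cheng and Glasgow assume much more than bounded variance. Their noise has coordinatewise moments $\boldsymbol\sigma$ of order $\alpha\ge4$, and it satisfies $\|\boldsymbol\sigma\|_{2\alpha}d^{\frac12-\frac1{2\alpha}}=\mathcal O(\sigma)$. Roughly, every coordinate carries noise $\sigma/\sqrt d$. The hard oracle of Woodworth et al. instead emits rare large spikes along a few directions, so it does not cover this setting. This raises a question:

> **Does light-tailed, evenly spread noise let local updates beat both baselines?**

The answer changes between finite $\alpha$ and $\alpha=\infty$.

- Theorem 1 shows that it is **no for every finite $\alpha$**, even if the moment bounds hold in every direction.
- Theorem 2 shows that it is **yes for sub-Gaussian noise**, by a polynomial factor. The same holds under the noise assumptions of Cheng and Glasgow if the coordinates are independent. Corollary 5 extends this to weakly convex objectives.
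- Theorems 3 and 4 limit the gain. They give the **minimax rate, with exponent $R^{-5/6}$,** when noise dominates each worker's gradients.

The main technical tool is a transport inequality for martingale steps. It shows that masking unknown noise with a larger Gaussian leaves an error that is only quadratic in the ratio of their variances.

### 1.1 Organization

Section 2 reviews earlier work, and Section 3 gives the model and the algorithm. Section 4 states the results, and Section 5 explains the arguments. The appendices contain complete proofs.

### 1.2 Notation

Norms are Euclidean. We write $\mathcal H$ for differential entropy, $\mathrm{KL}$ for relative entropy and $\mathcal W$ for the quadratic Wasserstein distance. When applied to random vectors, these refer to their laws. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. In our results, $\tilde{\mathcal O}$ and $\tilde\Theta$ also hide powers of $\log K$.

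## 2 Related Work

**Benefits and limits of local updates.** Woodworth et al. (2020) showed that *Local* SGD can beat minibatch SGD. Yuan and Ma (2020) and Khaled et al. (2025) accelerated it. The closest work to ours is Woodworth et al. (2021), whose lower bound applies to all these methods. Known ways around that bound include a Lipschitz Hessian (Yuan and Ma, 2020) and smooth sample losses (Dahan et al., 2026). We assume neither. Marsden et al. (2025) study directionwise noise bounds for sequential optimization.

**Langevin dynamics and local entropy.** Computing the gradient of a local entropy by noisy local steps is the idea behind Entropy-SGD (Chaudhari et al., 2017). Our analysis follows the Wasserstein splitting of Durmus et al. (2019) and the inexact-oracle view of Devolder et al. (2014). Das et al. (2023) also absorb gradient noise into injected Gaussian noise, for the purpose of sampling. Our new step is Lemma A.3, which we derive from an inequality of Fathi (2018).

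**Lower bounds for parallel optimization.** We use the chain function of Nemirovski (1994), a wall in the spirit of Bubeck et al. (2019), and a standard rotation argument (see Simchowitz et al., 2018). The new ingredient is an objective that detects its own gradient noise.

## 3 Problem Setup

A query at $x$ returns $\nabla f(x)+\xi$, where $\xi$ is drawn afresh from a centered law that may depend arbitrarily on $x$. As in Woodworth et al. (2021), the answer need not be the gradient of a sample loss. A worker chooses each query using shared randomness, all answers from earlier rounds, and its own earlier answers in the current round.

Our upper bounds use the following method. Whenever we use it, we assume $K\ge12$ and $R\ge2$.

**Algorithm 1 (Dithered *Local* SGD).** The inputs are $x_0$, $\lambda>0$ and $\theta\in(0,\frac12]$. Set $p_0=x_0$ and
$$h=\frac{\log K}{K},\quad \beta=1-h,\quad \eta=\frac h\lambda,\quad s^2=\frac{2\sigma^2}{\theta d},\quad w_k=\frac{h\beta^{K-1-k}}{1-\beta^K}.$$
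For $r=1,\dots,R$:

1. Broadcast $z_r=\frac{r-1}{r+1}x_{r-1}+\frac2{r+1}p_{r-1}$. In the last round, broadcast $z_R=x_{R-1}$ instead.
2. Each worker starts at $X_0=z_r$. For $k=0,\dots,K-1$, it obtains a stochastic gradient $g_k$ at $X_k$, draws an independent $Z_k\sim N(0,I)$, and sets
$$X_{k+1}=z_r+\beta(X_k-z_r)-\eta(g_k+sZ_k).$$
3. Let $\hat g_r$ be the average over workers of $\sum_kw_kg_k$. Set $x_r=z_r-\hat g_r/(2\lambda)$ and $p_r=p_{r-1}-r\hat g_r/(16\lambda)$.

The output $\hat x$ is the average over workers of $\sum_kw_kX_{k+1}$ in round $R$.

### 3.1 Assumptions

**Assumption 1 (Objective).** The function $f$ is convex, $L$-smooth and $G$-Lipschitz, where $G=\infty$ is allowed. It attains its minimum $f_*$ at a point $x_*$ with $\|x_0-x_*\|\le D$.

**Assumption 2 (Evenly spread noise of order $\alpha$).** Let $\alpha\in\{2,4,\dots\}\cup\{\infty\}$. For every query point, every unit vector $u$ and every even $j\le\alpha$,
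$$\mathbb E\langle u,\xi\rangle^j\le (j-1)!!\,(\sigma^2/d)^{j/2}.$$

The right side is the $j$th moment of $N(0,\sigma^2/d)$. In particular, $\mathbb E\|\xi\|^2\le\sigma^2$.

**Remark 1.** For finite $\alpha\ge4$, Assumption 2 implies both noise conditions of Cheng and Glasgow in every orthonormal basis, with $\sigma$ changed by a factor $\mathcal O(\sqrt\alpha)$. Their assumptions are local and their bounds hold with high probability. Ours are global, and our bounds hold in expectation.

Let $\mathcal E_\alpha$ be the minimax value of $\mathbb Ef(\hat x)-f_*$ under Assumptions 1 and 2, with a supremum over the dimension. Put
$$\mathsf S=\min\Big\{\frac{\sigma D}{\sqrt{MKR}},\,GD,\,LD^2\Big\}.$$

**Remark 2 (Baselines).** Accelerated SGD (Lan, 2012) gives the minibatch and single-worker rates
$$\frac{LD^2}{R^2}+\frac{\sigma D}{\sqrt{MKR}}\qquad\text{and}\qquad \frac{LD^2}{K^2R^2}+\frac{\sigma D}{\sqrt{KR}}.$$
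Minibatch SGD also gives $GD/\sqrt R+\sigma D/\sqrt{MKR}$, and returning $x_0$ gives $\min\{GD,LD^2\}$.

Two classical lower bounds hold for every $\alpha$.

- We have $\mathcal E_\alpha\gtrsim\mathsf S$. This follows by testing between two one-dimensional Huber functions, with slope $\mathsf S/(4D)$ and minimizers $\pm D$, under Gaussian noise.
- If $G=\infty$, then $n$ adaptive batches of exact gradients leave error $\gtrsim LD^2/n^2$ (Woodworth et al., 2018).

So Assumption 2 improves neither baseline.

## 4 Main Results

### 4.1 Finitely many moments

**Theorem 1.** For every finite $\alpha$,
$$\mathcal E_\alpha\gtrsim\min\Big\{\frac{LD^2}{R^2},\ \frac{GD}{\sqrt R},\ \frac{\sigma D}{\sqrt{KR}}\Big\}.$$
The constant does not depend on $\alpha$ or $M$, and the hard noise satisfies $\|\xi\|\le\sigma$ surely.

For $G=\infty$, Theorem 1 and Remark 2 give
$$\mathcal E_\alpha\asymp\frac{LD^2}{K^2R^2}+\mathsf S+\min\Big\{\frac{LD^2}{R^2},\frac{\sigma D}{\sqrt{KR}}\Big\}.$$
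Thus clipping, momentum and adaptivity cannot turn finitely many moments into an advantage over both baselines. The bound also removes the factor $\log^2M$ from the lower bound of Woodworth et al. (2021), as they conjectured was possible.

### 4.2 Sub-Gaussian noise

**Theorem 2.** Let $\alpha=\infty$ and $K\ge\min\{M,R\}\log K$. With suitable $\lambda$ and $\theta$, Algorithm 1 satisfies
$$\mathbb Ef(\hat x)-f_*\lesssim\log K\cdot\Big(\frac{LD^2}{KR}+\frac{\sigma D}{\sqrt{KR}\,\min\{M,R\}^{1/4}}\Big).$$

For example, take $L=D=\sigma=1$, $M\ge R$ and $K=R^3$. For finite $\alpha$, the minimax error is of order $R^{-2}$. For $\alpha=\infty$, both baselines still give $R^{-2}$, while Algorithm 1 gives $\tilde{\mathcal O}(R^{-9/4})$.

**Theorem 3.** Let $\Gamma=\min\{G,\sigma/\sqrt K\}$. Then
$$\mathcal E_\infty\gtrsim\min\Big\{\frac{LD^2}{R^2},\ \frac{\Gamma D}{\sqrt R},\ \frac{\Gamma^{1/3}\sigma^{2/3}D}{K^{1/3}R^{5/6}}\Big\}.$$
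The hard noise is Gaussian at every query point.

For $G=\infty$, this bound is $\min\{LD^2/R^2,\ \sigma D/(K^{1/2}R^{5/6})\}$. When $M\ge R$, its noise term differs from that of Theorem 2 by $R^{1/12}$. We do not close this gap in general. We do close it when $K\le\sigma^2/G^2$, that is, when the noise level of one worker's batch exceeds the gradient bound.

**Theorem 4.** If $R\ge2$, $K\ge12$ and $R^2\log K\le K\le\sigma^2/G^2$, then for all $M$ and $L$,
$$\mathcal E_\infty=\tilde\Theta\Big(\mathsf S+\min\Big\{\frac{LD^2}{R^2},\ \frac{GD}{\sqrt R},\ \frac{G^{1/3}\sigma^{2/3}D}{K^{1/3}R^{5/6}}\Big\}\Big).$$

At $K=\sigma^2/G^2$, with $M$ and $L$ large, the minimax error is therefore of order $GD/R^{1/2}$ for every finite $\alpha$. For $\alpha=\infty$, it is $\tilde\Theta(GD/R^{5/6})$.

**Remark 3 (Independent coordinates).** Our upper bounds also hold if $\mathbb E\|\xi\|^2\le\sigma^2$, the coordinates of $\xi$ are independent, and $\sum_i\mathbb E\xi_i^4\lesssim\sigma^4/d$. The noise assumptions of Cheng and Glasgow imply the last condition, since $\sum_i\sigma_i^4\le d^{1-2/\alpha}\|\boldsymbol\sigma\|_{2\alpha}^4$.

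### 4.3 Weakly convex objectives

Let $f_{1/(2\tau)}(x)=\min_y\{f(y)+\tau\|y-x\|^2\}$ denote the Moreau envelope.

**Corollary 5.** Let $f$ be $L$-smooth and $\tau$-weakly convex, with $0<\tau\le L$ and $f(x_0)-\inf f\le\Delta$. Let $\alpha=\infty$, $M\ge R$ and $K\ge R\log K$. Restarting Algorithm 1 yields a point $\hat x$ with
$$\mathbb E\|\nabla f_{1/(2\tau)}(\hat x)\|^2=\tilde{\mathcal O}\Big(\frac{\tau\Delta}R+\frac{L\Delta}{KR}+\frac{(\tau\Delta)^{3/5}\sigma^{4/5}}{K^{2/5}R^{3/5}}\Big).$$

The corresponding drift term for *Local* Adam is $(L\Delta\sigma)^{2/3}/(K^{1/3}R^{2/3})$ (Cheng and Glasgow, 2025, Theorem D.2). That term is below the minibatch term $L\Delta/R$ when $K\ge\sigma^2R/(L\Delta)$. Throughout this range, our last term is smaller than theirs by a factor of at least $(L/\tau)^{3/5}$.

## 5 Proof Sketch

### 5.1 Acceleration on the local entropy

Without dithering, a round solves a proximal problem to accuracy about $\sigma^2/(\lambda K)$. Acceleration multiplies this error by $R$, which returns the single-worker rate.

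Dithering raises the error to $E\approx\sigma^2/(\theta\lambda K)$. However, most of this error only replaces $f$ by a fixed convex function, its local entropy, so it is paid once. Lemma A.3 shows that the part caused by the oracle, which does accumulate, is $\mathcal O(\theta^2E)$. For large $M$ and $K$, the total is about
$$\lambda D^2/R^2+E+R\theta^2E.$$
Taking $\theta\asymp R^{-1/2}$ gives the exponent $3/4$. For Lipschitz $f$, the one-time cost is at most $G\sqrt{E/\lambda}$, which gives $5/6$.

### 5.2 An objective that detects its own noise

The hard objective is a maximum of pieces that must be lowered one at a time. A worker learns how to lower piece $r$ only from noisy answers, so moving in that direction also moves it along the noise. We mark this noise, and we add to piece $r$ a convex penalty that detects the mark.

With finitely many moments, the noise can come from a codebook of polynomial size. Gaussian dithering cannot hide such a mark. With sub-Gaussian noise, the mark is a hidden covariance. Dithering then weakens the penalty from linear to quadratic, and a wall limits how much dithering is possible.

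## 6 Conclusion

Evenly spread noise lets local updates beat both baselines if it is sub-Gaussian, and no finite number of moments can replace that condition. For general smooth objectives and many workers, the optimal exponent lies in $[3/4,5/6]$. Its value remains open, as does the optimal dependence on $M$ outside the range of Theorem 4.

## A Technical Lemmas

**Lemma A.1 (Fathi, 2018).** Let $\pi=N(0,tI)$. If $U$ is centered, then $\mathcal W^2(U,V)\le2t[\mathrm{KL}(U\|\pi)+\mathrm{KL}(V\|\pi)]$ for every $V$. Equivalently, if $U$ and $V$ are square integrable and optimally coupled, then
$$\mathbb E\langle U,V\rangle\ge t\,[\mathcal H(U)+\mathcal H(V)-d\log(2\pi t)].$$

**Lemma A.2.** Let $s^2=2\sigma^2/(\theta d)$ with $\theta\le\frac12$, and let $Z\sim N(0,I)$ be independent of $\xi$. Suppose that $\alpha=\infty$ or that the conditions of Remark 3 hold. Then $\mathrm{KL}(\xi/s+Z\,\|\,Z)\lesssim\theta^2d$.

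*Proof.* For independent copies $U,U'$ of any random vector, comparison with the $\chi^2$ divergence gives
$$\mathrm{KL}(U+Z\|Z)\le\log\mathbb Ee^{\langle U,U'\rangle}.\tag{A.1}$$

Let $\alpha=\infty$ and $U=\xi/s$. A centered scalar $Y$ satisfies $\mathbb Ee^Y\le\mathbb Ee^Y\,\mathbb Ee^{-Y}\le(\mathbb E\cosh Y)^2$. Hence $\mathbb Ee^{\langle u,U\rangle}\le e^{\theta\|u\|^2/2}$ for all $u$. It follows that
$$\mathbb Ee^{\langle U,U'\rangle}\le\mathbb Ee^{\theta\|U\|^2/2}=\mathbb Ee^{\sqrt\theta\langle U,Z\rangle}\le\mathbb Ee^{\theta^2\|Z\|^2/2}=(1-\theta^2)^{-d/2}.$$

For independent coordinates, it suffices to prove $\mathrm{KL}(U+Z\|Z)\le7m$ for a centered scalar $U$ with $m=\mathbb EU^4$. If $m\ge\frac12$, convexity of KL gives the bound $\mathbb EU^2/2\le m$.

Otherwise, split the law of $U$ at $|U|=1$ and use convexity again. The outer part contributes at most $m/2$. The conditional law of the inner part has mean at most $2m$ in absolute value and second moment at most $2\sqrt m$. By (A.1) and $e^x\le1+x+x^2$ on $[-1,1]$, it contributes at most $4m^2+4m\le6m$. ∎

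**Lemma A.3 (Martingale step).** Let $X'$ be a function of $X$. Suppose that, given $X$, the vector $U$ is centered and has relative entropy at most $\kappa$ with respect to $N(0,I)$. Put $Y_t=X'+t\rho U$ with $\rho>0$. If $\nu$ has finite entropy and all second moments are finite, then
$$\mathcal W^2(Y_1,\nu)-\mathcal W^2(X',\nu)\le\rho^2\int_0^12t\,[\mathcal H(Y_t)-\mathcal H(\nu)+2\kappa]\,dt.$$

*Proof.* The function $\mathcal W^2(Y_t,\nu)-t^2\rho^2\mathbb E\|U\|^2$ is an infimum of affine functions of $t$, one for each coupling of $\nu$ with $(X,U)$. It is therefore concave and locally Lipschitz. For almost every $t$,
$$\frac d{dt}\mathcal W^2(Y_t,\nu)=2\rho\,\big(t\rho\,\mathbb E\|U\|^2-\mathbb E\langle U,V\rangle\big).\tag{A.2}$$
Here $V\sim\nu$ is optimally coupled with $Y_t$ and is conditionally independent of $(X,U)$ given $Y_t$.

The support of $(Y_t,V)$ is cyclically monotone. Given $X$, the vector $U$ is a translate of a positive multiple of $Y_t$. So the conditional coupling of $(U,V)$ is also cyclically monotone, and hence optimal. Lemma A.1 gives
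$$\mathbb E\langle U,V\rangle\ge t\rho\,[\mathcal H(U|X)+\mathcal H(V|X)-d\log(2\pi t\rho)].$$
The data processing inequality $I(X;V)\le I(X;Y_t)$ reads
$$\mathcal H(V|X)\ge\mathcal H(\nu)-\mathcal H(Y_t)+\mathcal H(U|X)+d\log(t\rho).$$
Finally, the hypothesis on $U$ gives $\mathbb E\|U\|^2-2\mathcal H(U|X)+d\log2\pi\le2\kappa$. Substitute these three bounds into (A.2) and integrate. ∎

**Lemma A.4 (Span reduction).** Fix an instance and rotate it by a Haar orthogonal matrix $O$. Let a deterministic sequential algorithm make fewer than $d/2$ queries. Write its queries as $Ox_t$ and its answers as $Og_t$. On an enlarged probability space, there are vectors $\zeta_t\sim N(0,I/d)$, each independent of the past, such that
$$x_t\in\mathrm{span}(\zeta_1,\dots,\zeta_t,g_1,\dots,g_{t-1}).$$
Given everything that precedes it, $g_t$ has the law of the unrotated oracle at $x_t$.

*Proof.* We show inductively that, given the history in both coordinate systems, $O$ is uniform among the orthogonal maps consistent with the vectors seen so far.

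Let $V$ be the span of the earlier $x_i$ and $g_i$. The history determines $Ox_t$, so it determines the projection of $x_t$ onto $V$. The rest of $x_t$ has a determined length and a uniform direction in $V^\perp$. If the length is zero, draw that direction independently.

Using extra randomness, construct $\zeta_t\sim N(0,I/d)$ whose projection onto $V^\perp$ has this direction. Then $x_t\in V+\mathbb R\zeta_t$. The answer $g_t$ depends only on $x_t$ and fresh randomness. Revealing $x_t$, and then $Og_t$, each time conditions $O$ on the image of one more vector. This preserves the induction hypothesis. ∎

## B Proof of the Upper Bounds

### B.1 Overview and main lemma

Put $q=\beta^K$, so that $q\le1/K\le\min\{h,\frac1{12}\}$. Define
$$T=\frac{\eta s^2}2,\qquad E=Td=\frac{h\sigma^2}{\theta\lambda},\qquad\pi_z=N\Big(z,\frac T\lambda I\Big).$$
The local entropy is
$$\Phi(z)=-T\log\mathbb E_{\pi_z}e^{-f/T}=\inf_\nu\{\mathbb E_\nu f+T\,\mathrm{KL}(\nu\|\pi_z)\}.$$

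The function $\Phi$ is convex, because convolutions of log-concave functions are log-concave. Its Hessian is $\lambda I$ minus a positive multiple of a covariance matrix, so $\Phi$ is $\lambda$-smooth. Clearly $\Phi\ge f_*$. A Gaussian integral and the choice $\nu=\pi_{x_*}$ give, respectively, the two bounds in
$$\Phi(x_*)-f_*\le\mathsf b:=\min\Big\{\frac E2\log\Big(1+\frac L\lambda\Big),\ G\sqrt{E/\lambda}\Big\}.$$

**Lemma B.1 (One round).** Run one round from a center $z$, producing the averages $\hat g$ and $\hat x$. Let $\bar g=\mathbb E\hat g$. There is a number $A\ge\max\{\Phi(z),\mathbb Ef(\hat x)\}$ such that, for all $y$,
$$\Phi(y)\ge A+\langle\bar g,y-z\rangle-\frac q{2\lambda}\|\bar g\|^2-\varepsilon,\qquad\mathbb E\|\hat g-\bar g\|^2\le v.\tag{B.1}$$
Either of the following choices is valid, uniformly in $z$.

- **Smooth case.** If $\eta L\le\frac12$, then $\varepsilon\lesssim E(\theta^2+h+\eta L)$ and $v\lesssim\lambda E/M$.
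- **Lipschitz case.** If $G<\infty$, then $\varepsilon\lesssim E(\theta^2+h)+\eta G^2$ and $v\lesssim(G^2+h\sigma^2)/M$.

### B.2 Proof of Lemma B.1

Translate so that $z=0$, and follow one worker. Write
$$X_k'=\beta X_k-\eta\nabla f(X_k),\qquad U_k=-(\xi_k/s+Z_k),\qquad Y_{k,t}=X'_k+t\eta sU_k.$$
Then $X_{k+1}=Y_{k,1}$ and $\mathbb E\|\eta sU_k\|^2\le4\eta E$. Define
$$A_k=\mathbb Ef(X_{k+1})+T\int_0^12t\,\mathrm{KL}(Y_{k,t}\|\pi_0)\,dt,\qquad A=\sum_kw_kA_k.$$
The function $t\mapsto\mathbb Ef(Y_{k,t})$ is convex and is minimized at $0$. Hence $\mathbb Ef(Y_{k,t})\le\mathbb Ef(X_{k+1})$, which gives $A\ge\Phi(0)$. Jensen's inequality gives $A\ge\mathbb Ef(\hat x)$.

**One step.** Fix $\nu$ with finite second moment and entropy. Let $V\sim\nu$ be optimally coupled with $X_k$. The point $X_k'$ minimizes the quadratic
$$y\mapsto\langle\nabla f(X_k),y\rangle+\tfrac\lambda2\|y\|^2+\tfrac\beta{2\eta}\|y-X_k\|^2,$$
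whose Hessian is $I/\eta$. Comparing its values at $X_k'$ and $V$, and using convexity of $f$, gives
$$\mathbb Ef(X_{k+1})+\tfrac\lambda2\mathbb E\|X_k'\|^2+\tfrac1{2\eta}\mathcal W^2(X_k',\nu)\le\mathbb Ef(V)+\tfrac\lambda2\mathbb E\|V\|^2+\tfrac\beta{2\eta}\mathcal W^2(X_k,\nu)+d_k,$$
where
$$d_k=\mathbb E\big[f(X_{k+1})-f(X_k)-\langle\nabla f(X_k),X_k'-X_k\rangle-\tfrac\beta{2\eta}\|X_k'-X_k\|^2\big].$$
Add Lemma A.3 with $\rho=\eta s$, divided by $2\eta$, and bound $\kappa$ by Lemma A.2. Since $\frac\lambda2\mathbb E\|Y_{k,t}\|^2\le\frac\lambda2\mathbb E\|X_k'\|^2+2hE$, we obtain
$$A_k+\tfrac1{2\eta}\mathcal W^2(X_{k+1},\nu)\le\mathbb E_\nu f+T\,\mathrm{KL}(\nu\|\pi_0)+\tfrac\beta{2\eta}\mathcal W^2(X_k,\nu)+d_k+\mathcal O(E(\theta^2+h)).\tag{B.2}$$

**Discretization.** In the smooth case, $\eta L\le\beta$ gives $d_k\le2\eta LE$.

In the Lipschitz case, put $\phi_k=\mathbb Ef(X_k)-f(0)$. Then $d_k\le\phi_{k+1}-\phi_k+\eta G^2$. Unrolling the update gives $\mathbb E\|X_k\|\le G/\lambda+2\sqrt{E/\lambda}$, so $|\phi_k|\le2G^2/\lambda+E$. The weights $w_k$ increase and are at most $2h$. Summation by parts therefore gives $\sum_kw_kd_k\le9\eta G^2+4hE$.

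**Summation.** Let $\lambda'=\lambda/(1-q)$. The weighted sum of (B.2) telescopes to
$$A+\tfrac{\lambda'}2\mathcal W^2(X_K,\nu)\le\mathbb E_\nu f+T\,\mathrm{KL}(\nu\|\pi_0)+\tfrac{q\lambda'}2\mathbb E\|V\|^2+\varepsilon_0,$$
where $\varepsilon_0$ has the order claimed for $\varepsilon$.

Let $m=\mathbb EV$, and apply this inequality to $m+\sqrt{1-q}\,(V-m)$ in place of $V$. The replacement does not increase $\mathbb Ef$, and it lowers the entropy by at most $qd$. Also, $\lambda+q\lambda'=\lambda'$, and $\mathcal W$ dominates the distance between means. With $\varepsilon=\varepsilon_0+qE$, we get
$$A+\tfrac{\lambda'}2\|\mathbb EX_K-m\|^2\le\mathbb E_\nu f+T\,\mathrm{KL}(\nu\|\pi_m)+\tfrac{\lambda'}2\|m\|^2+\varepsilon.$$
The update gives
$$\lambda'X_K=-\sum_kw_k(g_k+sZ_k),\tag{B.3}$$
so $\mathbb EX_K=-\bar g/\lambda'$. Expand the square and add $\frac\lambda2\|m-y\|^2$ to both sides:
$$A+\langle\bar g,m\rangle+\tfrac\lambda2\|m-y\|^2+\tfrac1{2\lambda'}\|\bar g\|^2\le\mathbb E_\nu f+T\,\mathrm{KL}(\nu\|\pi_y)+\varepsilon.$$
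Minimizing the left side over $m$ and the right side over $\nu$ proves the first part of (B.1).

**Variance.** In the smooth case, $x\mapsto\beta x-\eta\nabla f(x)$ is $\beta$-Lipschitz. Hence $\mathrm{Var}X_{k+1}\le\beta^2\mathrm{Var}X_k+4\eta E$, and so $\mathrm{Var}X_K\le4E/\lambda$. By (B.3), $\mathrm{Var}(\sum_kw_kg_k)\lesssim\lambda E$.

In the Lipschitz case, $\mathbb E\|\sum_kw_kg_k\|^2\le2G^2+4h\sigma^2$. In both cases, averaging over independent workers divides the variance by $M$. ∎

### B.3 Acceleration

Comparing (B.1) with the smoothness upper bound on $\Phi$ gives
$$\|\bar g-\nabla\Phi(z)\|^2\le2\lambda\varepsilon+q\|\bar g\|^2.\tag{B.4}$$
Thus $\langle\nabla\Phi(z),\bar g\rangle\ge\frac{1-q}2\|\bar g\|^2-\lambda\varepsilon$. Use smoothness, then (B.1) and $q\le\frac1{12}$. For all $y$,
$$\mathbb E\Phi\Big(z-\frac{\hat g}{2\lambda}\Big)\le\Phi(y)+\langle\bar g,z-y\rangle-\frac{\|\bar g\|^2}{16\lambda}+\frac32\varepsilon+\frac v{8\lambda}.\tag{B.5}$$

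Let $a_r=r(r+1)/2$ and
$$P_r=a_r(\Phi(x_r)-\Phi(x_*))+8\lambda\|p_r-x_*\|^2.$$
For $r<R$, apply (B.5) at $y=x_{r-1}$ with weight $a_{r-1}$, and at $y=x_*$ with weight $r$. The linear terms sum to $r\langle\bar g,p_{r-1}-x_*\rangle$, which cancels against the expansion of $8\lambda\|p_r-x_*\|^2$. Since $r^2/32\le a_r/16$,
$$\mathbb EP_r\le\mathbb EP_{r-1}+a_r(2\varepsilon+v/\lambda).$$

In the last round, combine (B.4) with $\|\nabla\Phi(z)\|^2\le2\lambda(\Phi(z)-f_*)$. This gives $(1-2q)\|\bar g\|^2\le4\lambda(\Phi(z)-f_*+\varepsilon)$. Taking $y=z$ in (B.1) then yields $\mathbb Ef(\hat x)-f_*\le2(\Phi(z)-f_*+\varepsilon)$. Altogether,
$$\mathbb Ef(\hat x)-f_*\lesssim\frac{\lambda\|x_0-x_*\|^2}{R^2}+\mathsf b+R\varepsilon+\frac{Rv}\lambda.\tag{B.6}$$

### B.4 Choice of parameters

*Proof of Theorem 2.* Let $n=\min\{M,R\}$, $\theta=1/(2\sqrt n)$ and $\lambda\ge2nhL$. Then $h\le1/n$, $\eta L\le1/(2n)$ and $L/\lambda\le K$. The smooth case of (B.6) gives, for a universal constant $C$,
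$$\mathbb Ef(\hat x)-f_*\le C\Big(\frac{\lambda\|x_0-x_*\|^2}{R^2}+\frac{\sigma^2R\log^2K}{\lambda K\sqrt n}\Big).\tag{B.7}$$
Bound the distance by $D$ and minimize over $\lambda\ge2nhL$. ∎

*Proof of Theorem 4.* The lower bound follows from Theorem 3 and Remark 2. For the upper bound, put $\bar\sigma=\sigma\sqrt h\ge G$. By Remark 2, it suffices to attain
$$G^{1/3}\bar\sigma^{2/3}DR^{-5/6}+\bar\sigma D/\sqrt{MR}.$$
If $G\le\bar\sigma/\sqrt R$, minibatch SGD does so. Otherwise, take $\theta=\frac12(G/(\bar\sigma R))^{2/3}$. Then $\theta\ge1/(2R)$, so $h\le4\theta^2$. The Lipschitz case of (B.6) is at most a constant times
$$\frac{\lambda D^2}{R^2}+\frac1\lambda\Big(\frac{G\bar\sigma}{\sqrt\theta}+R\theta\bar\sigma^2+\frac{R\bar\sigma^2}M\Big).$$
The first two terms in parentheses are of order $G^{2/3}\bar\sigma^{4/3}R^{1/3}$. Minimizing over $\lambda$ gives the claim. ∎

*Proof of Corollary 5.* Use stages of $n$ rounds, where $2\le n\le R$. A stage starting at $x$ runs Algorithm 1 on $f+\tau\|\cdot-x\|^2$. This function is $3L$-smooth and $\tau$-strongly convex. If $x^\sharp$ is its minimizer, then $\|\nabla f_{1/(2\tau)}(x)\|=2\tau\|x-x^\sharp\|$.

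Choose $\lambda=\tau n^2/(4C)$, which is admissible in (B.7) if $n\ge24ChL/\tau$. By strong convexity, the output $x^+$ of the stage satisfies
$$\mathbb Ef(x^+)\le f(x)-\frac\tau4\|x-x^\sharp\|^2+\tilde{\mathcal O}\Big(\frac{\sigma^2}{\tau Kn^{3/2}}\Big).$$
Sum over the $\lfloor R/n\rfloor$ stages, and return the starting point of a uniformly random stage. Its expected squared envelope gradient is $\tilde{\mathcal O}(\tau\Delta n/R+\sigma^2/(Kn^{3/2}))$. Now take
$$n=\big\lceil\max\{2,\ 24ChL/\tau,\ (\sigma^2R/(K\tau\Delta))^{2/5}\}\big\rceil.$$
If this exceeds $R$, return $x_0$, whose squared envelope gradient is at most $8\tau\Delta\le8\tau\Delta n/R$. ∎

## C Proof of the Lower Bounds

Auxiliary notation in this appendix is independent of Appendix B. We take $x_0=0$, $N=R+1$ and $\sigma'=\sigma/2$. All parameters stay fixed while $d\to\infty$. The terms $o(1)$ and $O(1)$ refer to this limit and are uniform over algorithms.

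### C.1 The common construction

Write $x=(a,y)$ with $a\in\mathbb R^N$. The construction uses seminorms $\varphi_1,\dots,\varphi_N\le\sqrt2\|\cdot\|$ and a set $Q$, which is either the ball $\{\|x\|\le D\}$ or the subspace $\{y=0\}$.

Given slopes $\mu$ and $\gamma$, put $\epsilon=\mu D/(3\sqrt N)$ and $\delta=\epsilon/N$. We require
$$4\mu\le\gamma\le\min\{G,4\mu\sqrt N\},\qquad128\mu^2\le L\delta.\tag{C.1}$$
The last condition is equivalent to $\mu\le LD/(384N^{3/2})$.

Let $\varrho=\mathrm{dist}(x,Q)$. Define the pieces, the smoothed chain and the wall by
$$h_j(x)=\mu(a_j+\varphi_j(y))-j\delta,\qquad h=\max_jh_j,$$
$$H(x)=\min_{x'}\{h(x')+\tfrac L4\|x-x'\|^2\},\qquad W(x)=\sqrt{\epsilon^2+\gamma^2\varrho^2}-4\epsilon.$$
The objective is
$$f=\max_{\pi\in[0,1]}\{\pi H+(1-\pi)W-\tfrac\epsilon2\pi^2\}.$$

The maximizing $\pi$ is $(H-W)/\epsilon$ clipped to $[0,1]$, and $\nabla f=\pi\nabla H+(1-\pi)\nabla W$. Both $H$ and $W$ are convex and $\gamma$-Lipschitz. Their smoothness constants are $L/2$ and $\gamma^2/\epsilon$. Hence $f$ is convex and $\gamma$-Lipschitz, with smoothness constant at most $L/2+4\gamma^2/\epsilon\le L$.

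We have $f\ge W\ge-3\epsilon$, with equality at $x_*=(-D\mathbf 1/\sqrt N,0)$. So Assumption 1 holds and $f_*=-3\epsilon$.

Call $j$ *exposed* at $x$ if $\pi>0$ and $h_j(x')=h(x')$ at the minimizer $x'$ defining $H(x)$. Each piece is $2\mu$-Lipschitz, so $\|x-x'\|\le4\mu/L$. Consequently,
$$h-\delta/8\le H\le h,\qquad h_j(x)\ge h(x)-\delta/8\ \text{ if } j \text{ is exposed}.\tag{C.2}$$

The construction in Section C.4 also declares some indices *flagged* at $x$. The *level* $\ell(x)$ is the largest exposed or flagged index, or $0$ if there is none. The noise law at $x$ will depend only on $\ell(x)$.

### C.2 One level per round

Fix $r\le N$. A *run* is a query sequence as in Lemma A.4, with at most $MK(r-1)$ *old* queries followed by at most $K$ *new* ones. For each construction, we will show that the following property holds with probability $1-o(1)$.

**Property P.** Suppose all old queries have level below $r$, and all new queries so far have level at most $r$. Then the next new query $x=(a,y)$ satisfies:

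1. $|a_j|\le o(1)(D+\varrho)$ for every $j$ above the levels of all earlier queries.
2. No $j>r$ is flagged, and every $j>r$ satisfies $a_r+\varphi_r(y)-\varphi_j(y)\ge-\chi\varrho-o(1)(D+\varrho)$.

**Lemma C.1.** Suppose Property P holds either with $\chi=0$, or with $Q=\{y=0\}$ and $10N\mu\chi\le\gamma$. For large $d$, every algorithm has expected error at least $\epsilon/2$ on some rotation of the instance.

*Proof.* Suppose a new query as in Property P exposes some $j>r$. Since $\pi>0$, we have $W<H$. By (C.2) and P(1),
$$\gamma\varrho-4\epsilon\le h_j+\delta/8\le\sqrt2\mu\|y\|+o(1)(D+\varrho).$$
Because $\|y\|\le D+\varrho$ and $\gamma\ge4\mu$, this gives $\varrho=O(1)$. If $Q=\{y=0\}$, it gives $\varrho\le7\epsilon/\gamma$. In either case, $\mu\chi\varrho\le0.7\delta$. Property P now yields $h_r-h_j\ge0.3\delta-o(1)$, contradicting (C.2). Thus every new query has level at most $r$.

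Fix the algorithm's randomness and draw a Haar rotation. For each round $r$ and each worker, list all queries from earlier rounds, followed by that worker's queries in round $r$. This list is a run. By a union bound and induction on $r$, with probability $1-o(1)$ all queries in round $r$ have level at most $r$, for every $r\le R$.

Treat the output as the first query of round $N$. If $\gamma\varrho\ge3\epsilon$, then $f\ge W\ge-\epsilon$. Otherwise, P(1) gives $h_N\ge-\epsilon-o(1)$, so $f\ge H-\epsilon/2\ge-2\epsilon$. The error is therefore at least $\epsilon$ with probability $1-o(1)$. Averaging yields a fixed bad rotation. ∎

### C.3 Proof of Theorem 1

**The instance.** Let $y\in\mathbb R^n$. There is a multiset of $n^{O(\alpha)}$ vectors in $\{\pm n^{-1/2}\}^n$ whose uniform law has unbiased, $\alpha$-wise independent coordinates (Alon et al., 1986). Multiply it by independent random diagonal sign matrices to obtain codebooks $\mathcal C_0,\dots,\mathcal C_N$. By Hoeffding's inequality and a union bound, we can fix the signs so that all words from different codebooks have inner product $o(1)$.

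At level $j$, the noise is $(0,\sigma'v)$ with $v$ uniform in $\mathcal C_j$. Up to order $\alpha$, its directional moments are those of Rademacher sums, which are at most the Gaussian moments. So Assumption 2 holds for large $n$.

Let $Q$ be the ball, and flag nothing. Let $\varphi_j$ be the support function of
$$\mathcal B_j=\sqrt K\,\mathrm{conv}(\pm\mathcal C_j)\cap\{z:\|z\|\le\sqrt2\}.$$
For a small universal constant $c_0$, set
$$\mu=c_0\min\{G,\ LD/N^{3/2},\ \sigma/\sqrt K\},\qquad\gamma=4\mu.$$
Then (C.1) holds and $3\mu\sqrt K\le\sigma'$.

**Representation of queries.** The wall's gradient is parallel to the query. So the spans in Lemma A.4 do not change if we replace answer $t$ by $q_t+(0,\sigma'v_t)$, where $q_t=\pi_t\nabla H(x_t)$. The vector $q_t$ is $\pi_t\mu$ times a convex combination of vectors $(e_j,z)$ with $j\le\ell(x_t)$ and $z\in\mathcal B_j$.

The following facts hold with probability $1-o(1)$.

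- Each $\zeta_t$ has norm $1+o(1)$. Its $a$-part and its inner products with all codewords are $o(1)$. This follows from Gaussian tails and a union bound.
- Each $\zeta_t$ and each $v_t$ has inner product $o(1)$ with every $\zeta_i$, $v_i$ and $q_i$ determined before it is drawn. This follows from Chebyshev's inequality.

Express a query $x$ as a combination of the $\zeta_t$ and the modified answers. Its inner products with the $\zeta_t$ and $v_t$ form a linear system for the coefficients. Up to $o(1)$, this system is triangular, with bounded entries and with diagonal entries $1$ and $\sigma'$. Hence all coefficients are $O(\|x\|)$.

**Property P.** If $j$ exceeds all earlier levels, the facts above give $|a_j|+\varphi_j(y)=o(1)\|x\|$. Since $\|x\|\le D+\varrho$, this proves P(1).

Let $J$ index the earlier queries of level $r$. They are all new, so $|J|\le K$. Let $b\in\mathbb R^J$ contain the coefficients of their modified answers. Then
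$$|a_r|\le\mu\sqrt K\|b\|+o(1)\|x\|.$$
If $b\ne0$, the vector $z=\sum_{k\in J}b_kv_k/\|b\|$ lies in $\mathcal B_r$. Therefore
$$\varphi_r(y)\ge\langle z,y\rangle\ge(\sigma'-2\mu\sqrt K)\|b\|-o(1)\|x\|.$$
The resulting bound on $\varphi_r$ is trivial if $b=0$. Hence $a_r+\varphi_r(y)\ge-o(1)\|x\|$, which proves P(2) with $\chi=0$.

Lemma C.1 gives $\mathcal E_\alpha\ge\mu D/(6\sqrt N)$. ∎

### C.4 Proof of Theorem 3

**The instance.** Split $y$ into $2^N$ blocks $y(\omega)$ of equal size, indexed by $\omega\in\{\pm1\}^N$. Let $S_j$ multiply block $\omega$ by $\omega_j$, with the conventions $\omega_0=0$ and $S_0=0$. Set
$$Q=\{y=0\},\qquad\varphi_j(y)^2=\tfrac32\|y\|^2+\tfrac12y^\top S_jy.$$
At level $j$, the noise is $(0,\sigma'(I+S_j)\zeta')$, where $\zeta'$ has independent $N(0,1/d)$ entries. It satisfies Assumption 2 with $\alpha=\infty$.

For a small universal constant $c_0$, choose
$$\mu=c_0\min\Big\{\Gamma,\ \frac{LD}{N^{3/2}},\ \Big(\frac{\Gamma\sigma^2}{KN}\Big)^{1/3}\Big\},\qquad\gamma=\min\Big\{\frac\Gamma{1000},\,4\mu\sqrt N\Big\}.$$
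Put $c=\mu\sqrt K/\sigma'$ and $\kappa=\gamma\sqrt K/\sigma'$. Then (C.1) holds and $c\le\kappa\le1/500$. Moreover, $N\mu c^2\le\min\{4c_0^3\Gamma,\ 4c_0^2\mu N^{1/3}\}$, so
$$270N\mu c^2\le\gamma.\tag{C.3}$$
Flag $j$ at $x$ if $y^\top S_jy>c^2\|y\|^2$.

**Form of the gradient.** If $y=0$, the $y$-part of $\nabla f$ vanishes by symmetry. Otherwise, we claim that it multiplies block $\omega$ by $\phi(\omega)=\phi^W+\phi^H(\omega)$, where
$$0\le\phi^W\le\frac{(1-\pi)\gamma}{\|y\|},\qquad0\le\phi^H(\omega)\le\frac{3\pi\mu}{\|y\|}.\tag{C.4}$$
Here $\phi^W$ is constant, and $\phi^H$ depends only on $\omega_1,\dots,\omega_{\ell(x)}$.

The claim is immediate for the wall. For $H$, let $y'$ be the $y$-part of the proximal point. If $y'=0$, the multiplier of $\nabla_yH$ is $L/2$. Otherwise it is $(2/L+1/\nu(\omega))^{-1}$, where $\nu$ is a convex combination of the functions $\mu(3+\omega_j)/(2\varphi_j(y'))$ over the active $j$.

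In both cases, the largest value of the multiplier is at most twice the smallest. Since $\|\nabla_yH\|\le\sqrt2\mu$, (C.4) follows. The $a$-part of $\nabla f$ is supported on indices up to $\ell(x)$, with entries in $[0,\mu]$.

**Representation of queries.** Number the Gaussian vectors of a run so that $\upsilon_{2t-1}$ is the $y$-part of $\zeta_t$ and $\upsilon_{2t}$ is the vector $\zeta'$ in answer $t$. With probability $1-o(1)$, the $a$-parts of the $\zeta_t$ are $o(1)$, and in each block the $\upsilon_i$ have Gram matrix $2^{-N}(I+o(1))$. We work on this event.

By Lemma A.4 and (C.4), every query and answer has a representation
$$y(\omega)=\sum_i\psi^{(i)}(\omega)\,\upsilon_i(\omega).$$
Let $\|\psi\|^2=\mathbb E_\omega|\psi(\omega)|^2$, with $\omega$ uniform. Then
$$\|y\|^2=(1+o(1))\|\psi\|^2,\qquad y^\top S_jy=\mathbb E_\omega[\omega_j|\psi(\omega)|^2]+o(1)\|\psi\|^2.\tag{C.5}$$
The vector $\zeta_t$ is represented by the constant basis vector $\mathbf e_{2t-1}$. If query $t$ is represented by $\psi_t$, its answer is represented by
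$$\phi_t\psi_t+\sigma'(1+\omega_{\ell(x_t)})\mathbf e_{2t},\qquad\|\phi_t\psi_t\|\le2\gamma.\tag{C.6}$$

These representations are triangular. Back substitution shows that a query $\psi$ has coefficients $O(\|\psi\|)$ on the $\zeta_t$ and the answers. This proves P(1).

By induction, $\psi$ does not depend on $\omega_j$ for $j>r$. So $y^\top S_jy=o(1)\|y\|^2$, and no such $j$ is flagged. Likewise, the representations of old answers do not depend on $\omega_r$.

**Tracking the mark.** Let $J$ index the new queries of level $r$. Let $\Pi$ keep the coordinates $2k$ with $k\in J$. For a representation $\psi$, define three seminorms:
$$s=\|\psi\|,\qquad u=\|\Pi\psi\|,\qquad e=\|(I-\Pi)\psi^{\rm odd}\|.$$
Here $\psi^{\rm odd}$ is the odd part of $\psi$ under $\omega_r\mapsto-\omega_r$.

By (C.6) and induction, $\Pi\psi$ vanishes where $\omega_r=-1$. Splitting $(I-\Pi)\psi$ into its even and odd parts gives
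$$\mathbb E_\omega[\omega_r|\psi|^2]\ge u^2-2se.\tag{C.7}$$
We prove by induction that every new query satisfies
$$e\le5cu+c^2s.\tag{C.8}$$

Assume (C.8) for the earlier new queries $k$. Then $e_k\le6cs_k$. If $k\notin J$, the index $r$ is not flagged at query $k$. So (C.5), (C.7) and (C.8) give $u_k^2\le10cu_ks_k+4c^2s_k^2$. Therefore
$$u_k\le11cs_k,\qquad e_k\le56c^2s_k\qquad(k\notin J).\tag{C.9}$$

Let $b$ contain the next query's coefficients on the new answers. Put $B=\sigma'\|b\|$ and $B_J=\sigma'\|b_J\|$. The old answers and the $\zeta_t$ are even in $\omega_r$ and vanish on all new noise coordinates. Projecting (C.6) onto those coordinates gives
$$s\ge B-2\gamma\|b\|_1\ge(1-2\kappa)B\ge B/2.$$
Projecting with $\Pi$, and using (C.4) and (C.9), gives
$$u\ge\sqrt2B_J-2\gamma\|b_J\|_1-22\gamma c\|b\|_1\ge B_J-44\kappa cs.\tag{C.10}$$

The noise terms in (C.6) contribute nothing to $e$. The gradient terms contribute as follows.

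- For $k\in J$, splitting $\phi_k$ as in (C.4) gives $e(\phi_k\psi_k)\le12\gamma c+4\mu$.
- For $k\notin J$, the multiplier $\phi_k$ is even in $\omega_r$, so $e(\phi_k\psi_k)\le112\gamma c^2$.

Hence
$$e\le(12\kappa+4)cB_J+112\kappa c^2B\le5cu+444\kappa c^2s.$$
Since $\kappa\le1/500$, this proves (C.8).

**Property P(2).** If $s=0$, the query is zero and there is nothing to prove. Otherwise, (C.10) gives, for large $d$,
$$|a_r|\le cB_J+o(1)s\le cu+c^2s.$$
For $j>r$, the bounds (C.5), (C.7) and (C.8) give
$$\varphi_r^2-\varphi_j^2\ge\tfrac12(u^2-10cus-2c^2s^2)-o(1)s^2.$$
Since $2\|y\|\le\varphi_r+\varphi_j\le2\sqrt2\|y\|$, it follows that $\varphi_r-\varphi_j\ge u^2/(6s)-3cu-c^2s$. Therefore
$$a_r+\varphi_r-\varphi_j\ge\frac{u^2}{6s}-4cu-2c^2s\ge-26c^2s\ge-27c^2\varrho.$$

This is P(2) with $\chi=27c^2$. By (C.3), Lemma C.1 applies and gives $\mathcal E_\infty\ge\mu D/(6\sqrt N)$, which is the claimed bound. ∎
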